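# MINIMAX VARIANCE ESTIMATION IN NONPARAMETRIC REGRESSION WITH NON-NORMAL LINEAR-PROCESS ERRORS OF UNKNOWN CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Difference-based estimators of the residual variance can be corrected for serial correlation when the correlation is known. We determine how well the variance can be estimated when the correlation is unknown and possibly of long range. The design is equidistant and the mean is Hölder of order $\alpha>0$. The errors form a linear process with sufficiently smooth coefficients of size $O(j^{d-1})$, $0<d<1/2$, and a spectral density bounded below near the origin. The innovations are i.i.d., with a bounded fourth moment and an unknown law separated from the normal. With $\beta=1-2d$, the minimax rate in probability is $n^{-\rho}$, where $\rho=\min\{1/2,\,2\alpha,\,(2\alpha+1)\beta/(2\alpha+1+\beta)\}$; when $\rho=2\alpha$, our upper bound loses an arbitrarily small power of $n$. For normal innovations the exponent is only $\min\{1/2,\,2\alpha\beta/(2\alpha+\beta)\}$. Thus, in the term due to the confounding of mean and correlation, non-normality is worth exactly half a derivative. For any $\epsilon>0$, $\alpha_0>0$ and $d_0<1/2$, one estimator attains the exponent $\rho-\epsilon$ for all $\alpha\ge\alpha_0$ and $d\le d_0$. Such adaptation is in general impossible under normality.

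*Key words and phrases:* Adaptive estimation, difference-based estimator, instrumental variable, linear process, long memory, minimax rate, variance estimation.

## 1. Introduction

Suppose that we observe

$$Y_t=f(t/n)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j\ge0}\psi_j\xi_{t-j},\qquad t=1,\ldots,n,\tag{1.1}$$

where the innovations $\xi_t$ are independent and identically distributed (i.i.d.) with mean zero and variance one. The function $f$, the coefficients $\psi_j$ and the law of the innovations are all unknown. The target is $\sigma^2=\mathrm{var}(\varepsilon_t)$.

For independent errors, Rice (1984) and Hall, Kay, and Titterington (1990) estimated $\sigma^2$ from squared differences of the data. The best rate over a Hölder class of order $\alpha$ is then $n^{-1/2}+n^{-2\alpha}$ (Wang et al. (2008)). Random designs were treated by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Zhou, Cheng, Wang, and Tong (2015) extended optimal differencing to errors whose covariance matrix is known up to scale. They divide by a constant computed from that matrix, and they left open what can be done when little is known about it.

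Methods for unknown correlation usually restrict its range or its form. Hall and Van Keilegom (2003) assumed an autoregression, Tecuapetla-Gómez and Munk (2017) assumed finite-range dependence, and Chan (2022) estimated the long-run variance under short memory. Robinson (1997) allowed long memory, with a spectrum that follows a power law at the origin. The difficulty in general is that the low-frequency part of the errors looks like a smooth mean (Opsomer, Wang, and Yang (2001)). Differences and residuals remove both, and so lose part of $\sigma^2$.

We show that this loss is unavoidable for normal innovations, and that part of it can be recovered for other laws. For a non-normal linear process, nonlinear functions of local differences are correlated with the low frequencies of the errors. They can be made almost insensitive to the mean, and so they serve as instrumental variables. Under the assumptions of Section 2, this gives the minimax exponent for every $\alpha>0$ and $0<d<1/2$. We know of no earlier determination of this exponent.

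Identification through non-normality is an old idea. It appears in errors-in-variables models (Reiersøl (1950), Lewbel (1997)), in linear systems (Akaike (1966)) and in blind deconvolution (Lii and Rosenblatt (1982)). Hong (1999) based a spectral analysis on empirical characteristic functions. Our contributions are an instrument that resists an arbitrarily rough Hölder mean, the resulting rate, and the matching lower bound.

Section 2 constructs the estimator and states the bounds. Section 3 treats autocovariances and known heteroscedastic weights. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. Main Results

Write $\nabla x_j=x_j-x_{j-1}$, set $\psi_j=0$ for $j<0$, and let $\Psi(\omega)=\sum_j\psi_je^{-ij\omega}$. Fix $\alpha>0$, $0<d<1/2$, an integer $p\ge2$, and $M\ge1$.

**Assumption 1:** The derivatives of $f$ of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $M$ on $[0,1]$. The last is Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.

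**Assumption 2:** $|\nabla^l\psi_j|\le M(1+j)^{d-1-l}$ for $j\ge0$ and $0\le l\le p$, and $|\Psi(\omega)|\ge1/M$ for $0<\omega\le1/M$.

**Assumption 3:** $E\xi_t^4\le M$.

**Assumption 4:** The Lévy distance between the law of $\xi_t$ and $N(0,1)$ is at least $1/M$.

For every $p$, Assumption 2 holds with some $M$ for each causal invertible ARMA process, and for its fractional integrals of order between $0$ and $d$. The number $d$ only bounds the memory; the spectrum need not follow a power law. Every non-normal law satisfies Assumption 4 for some $M$, including symmetric and discrete laws.

Let $\mathcal P(\alpha,d,p,M)$ be the class of models satisfying Assumptions 1–4. Let $\mathcal N(\alpha,d,p,M)$ be the class satisfying Assumptions 1 and 2 with normal innovations. Every $O_P$ or $o_P$ statement is uniform over the class concerned. Put $\beta=1-2d$ and

$$\rho=\min\Big\{\frac12,\ 2\alpha,\ \frac{(2\alpha+1)\beta}{2\alpha+1+\beta}\Big\},\qquad \rho_{\rm N}=\min\Big\{\frac12,\ \frac{2\alpha\beta}{2\alpha+\beta}\Big\}.$$

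### 2.1. The estimator

The tuning constants are integers $m\ge1$ and $p\ge2$, and numbers $0<\eta<1/4$ and $1/2<\kappa\le1-\eta$. Fix an infinitely differentiable taper $h\ge0$ with compact support in $(0,1)$ and $\int h^2=1$. Let $h_t=h(t/n)$.

Given a rational vector $a=(a_0,\ldots,a_q)$ and a rational number $u$, form the differences

$$D_t=\sum_{j=0}^qa_j\nabla^pY_{t-j},$$

with $D_t=0$ for $t\le p+q$. The instrument is

$$W_t=\sum_{l=0}^m(-1)^l\binom ml\frac{e^{i(u+l)D_t}}{\hat\chi_l},\qquad \hat\chi_l=\frac{\sum_th_te^{i(u+l)D_t}}{\sum_th_t}.\tag{2.1}$$

Undefined quantities are set to zero throughout. Differencing is used twice here. The difference in $t$ makes the contribution of $f$ to $D_t$ small. The difference in $l$ reduces its effect on the mean of the instrument to the $m$th power of that small quantity.

For $\omega_k=2\pi k/n$, let

$$z_k=n^{-1/2}\sum_th_tY_te^{-it\omega_k},\qquad w_k=n^{-1/2}\sum_tW_te^{-it\omega_k}.$$

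For a set $I$ of integers in $[1,n/2]$, define

$$P_I=\frac2n\sum_{k\in I}|z_k|^2,\qquad Q_I=\frac{2}{n|I|}\Big|\sum_{k\in I}z_k\bar w_k\Big|^2.$$

The statistic $P_I$ measures the power of the errors plus the power of the mean at these frequencies. In $Q_I$, the power of the errors is multiplied by an unknown gain that varies smoothly with frequency, while the power of the mean is divided by $|I|$. This division yields the extra half derivative.

For an integer $1\le b\le\sqrt n$, the *$b$-cells* are the integer intervals

$$\big(bl+l^2,\ b(l+1)+(l+1)^2\big],\qquad l=1,2,\ldots.$$

Let $k_I$ be the smallest member of a cell $I$, and put $L=n^{1-\eta}$ and $x_I=k_I/L$. We estimate the reciprocal of the gain on the set $\mathcal C$ of $1$-cells contained in $(L,2L]$, where the mean has little power. Let $\hat\pi$ be the polynomial of degree at most $p-2$ that solves

$$\sum_{I\in\mathcal C}x_I^j\{\hat\pi(x_I)Q_I-P_I\}=0,\qquad j=0,\ldots,p-2.\tag{2.2}$$

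To choose the instrument, fix an enumeration of all pairs $(a,u)$, and give the $r$th pair the score

$$\hat s_r=\min\Big\{|\hat\chi_0|,\ldots,|\hat\chi_m|,\ \sum_{I\in\mathcal C}Q_I\Big/\sum_{I\in\mathcal C}P_I\Big\}.$$

We use the first pair that maximizes $\hat s_r/r$ over $r\le n$.

Finally, let $\mathcal L_b$ be the set of $b$-cells contained in $[1,n^\kappa]$. Let $B_b$ consist of the integers above these cells and not exceeding $n/2$. The estimator is

$$\hat\sigma^2(b)=\sum_{I\in\mathcal L_b}\hat\pi(x_I)Q_I+P_{B_b}.\tag{2.3}$$

### 2.2. Non-normal innovations

**Theorem 1.** *Let $\alpha>0$, $0<d<1/2$ and $b_*=\lfloor n^{\beta/(2\alpha+1+\beta)}\rfloor$.*

(i) *Suppose that $\rho<2\alpha$, as is always the case when $\alpha>1/4$. There are $m,p,\eta,\kappa$, depending only on $\alpha$ and $d$, such that for every $M$,*

$$\hat\sigma^2(b_*)-\sigma^2=O_P(n^{-\rho})\quad\text{over }\mathcal P(\alpha,d,p,M).$$

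*If $\rho=2\alpha$, the same holds with $n^{-\rho+\epsilon}$ for any $\epsilon>0$, with $p,\eta,\kappa$ depending also on $\epsilon$.*

(ii) *For every $p\ge2$ and all sufficiently large $M$, there is $c_0>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{\mathcal P(\alpha,d,p,M)}P\big(|\tilde\sigma^2-\sigma^2|\ge c_0n^{-\rho}\big)\ge\frac14,$$

*where the infimum is over all estimators.*

The lower bound for the third term in $\rho$ holds for each fixed innovation law. It remains true if the whole sequence of innovations is revealed to the statistician.

The cell length can be selected from the data by a one-sided comparison in the spirit of Lepski (1990). Define

$$\hat\sigma^2_{\rm ad}=\max_b\big\{\hat\sigma^2(b)-(\log n)^3\hat T_b\big\},\qquad \hat T_b=\sum_{I\in\mathcal L_b}\frac{P_I}{|I|},$$

where $b$ runs over the powers of two in $[1,\sqrt n]$.

**Theorem 2.** *Given $\alpha_0>0$, $0<d_0<1/2$ and $\epsilon>0$, there are $m,p,\eta,\kappa$ such that, for all $\alpha\ge\alpha_0$, $0<d\le d_0$ and $M$,*

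$$\hat\sigma^2_{\rm ad}-\sigma^2=O_P(n^{-\rho+\epsilon})\quad\text{over }\mathcal P(\alpha,d,p,M).$$

### 2.3. Normal innovations

For comparison we give the normal case. The exponent $2\alpha\beta/(2\alpha+\beta)$ is familiar from the estimation of $f$ itself under long memory (Hall and Hart (1990)).

**Theorem 3.** *Let $p\ge2$ and let $M$ be sufficiently large.*

(i) *Over $\mathcal N(\alpha,d,p,M)$, some estimator has error $O_P(n^{-\rho_{\rm N}})$. The lower bound of Theorem 1(ii) holds over this class with $n^{-\rho_{\rm N}}(\log n)^{-2}$ in place of $n^{-\rho}$.*

(ii) *Suppose that $\rho_{\rm N}(\alpha,d)<1/2$, $\alpha'>\alpha$ and $0<d'<d$. For some $\epsilon>0$, no estimator attains the exponents of both $\mathcal N(\alpha,d',p,M)$ and $\mathcal N(\alpha',d,p,M)$ to within $\epsilon$.*

We have $\rho>\rho_{\rm N}$ whenever $\rho_{\rm N}<1/2$. For $\alpha=d=1/4$, the two exponents are $3/8$ and $1/4$. For $\alpha=1/3$, root-$n$ estimation is possible in the non-normal model exactly when $d\le1/7$, and in the normal model for no $d$. For a Lipschitz mean, the corresponding conditions are $d\le1/5$ and $d\le1/6$.

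## 3. Applications

### 3.1. Autocovariances

For a fixed lag $j$, estimate $\gamma_j=E(\varepsilon_t\varepsilon_{t+j})$ by

$$\hat\gamma_j=\hat\sigma^2-\frac1{2(n-j)}\sum_{t=1}^{n-j}(Y_{t+j}-Y_t)^2,$$

where $\hat\sigma^2$ is either estimator of Section 2.2. The differenced errors form a linear process with summable coefficients. The subtracted term is therefore $\sigma^2-\gamma_j+O_P(n^{-1/2}+n^{-2\alpha})$, and $\hat\gamma_j$ satisfies the same upper bound as $\hat\sigma^2$. Since $\sigma^2$ is bounded below, so does the plug-in estimate of any fixed autocorrelation. These autocorrelations determine the normalizing constant that Zhou et al. (2015) take as known for stationary errors.

### 3.2. Known heteroscedastic weights

Now let $Y_t=f(t/n)+\varepsilon_t/v_t$, with known $v_t\in[1/M,M]$, and put $Z_t=v_tY_t$. If $v_t=v(t/n)$ for a function $v$ satisfying Assumption 1, the upper bounds above apply to the $Z_t$.

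Irregular weights are more helpful, because they supply an instrument even under normality. This is akin to regression on a rapidly varying covariate (Robinson and Hidalgo (1997)). Split $1,\ldots,n$ into consecutive blocks $B$ with lengths of order $n^{2/3}$, and let $\sum_B'$ run over those $t$ with $t-1,t\in B$. Define

$$\hat f_B=\frac{\sum_B'\nabla v_t\nabla Z_t}{\sum_B'(\nabla v_t)^2},\qquad \hat\sigma^2_{\rm w}=\frac1n\sum_B\sum_{t\in B}(Z_t-v_t\hat f_B)^2.$$

**Proposition 1.** *Suppose that Assumptions 1–3 hold with $\alpha=1$, and that $\sum_B'(\nabla v_t)^2\ge|B|/M$ for every block. Then*

$$\hat\sigma^2_{\rm w}=\frac1n\sum_t\varepsilon_t^2+O_P\big(n^{-(1+\beta)/3}\big).$$

Here $(1+\beta)/3\ge\min(1/2,\beta)$. The latter is the exponent attained by $n^{-1}\sum_t\varepsilon_t^2$, which would require knowledge of $f$.

## 4. Discussion

In model (1.1), the cost of not knowing the correlation depends on the law of the innovations. The representation of the errors by a single sequence of innovations matters. An independent normal component of the errors could be exchanged with the mean, as in the proof of Theorem 3.

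The results are asymptotic and are stated in probability. The strength of the instrument comes from a compactness argument, so its constant is not explicit, and we have not studied finite sample performance. We have also not sought the smallest admissible $p$. Whether the factor $n^\epsilon$ can be removed when $\rho=2\alpha$ remains open.

## 5. Proofs

Throughout, $n$ is large, $\|\cdot\|_q$ is the $L^q$ norm, and $|x|$ is the Euclidean norm of a vector. Constants $C$ do not depend on $n$, on $b$, or on the model within its class. They may depend on the pair $(a,u)$ and on the number $\lambda$ introduced below.

Write $z_k=F_k+\Psi_k\zeta_k+e_k$. Here $\Psi_k=\Psi(\omega_k)$, and $F_k$ and $\zeta_k$ are defined like $z_k$, with $f(t/n)$ and $\xi_t$ in place of $Y_t$. Put

$$S_I=\frac2n\sum_{k\in I}|F_k|^2,\qquad N_I=\frac2n\sum_{k\in I}|\Psi_k|^2,\qquad G_I=\frac1n\sum_{k\in I}\omega_k^{-2d},\qquad \tau=\frac1n\sum_{1\le k\le n/2}\frac{\omega_k^{-2d}}{\sqrt k}.$$

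The order of $\tau$ is $n^{-\min(\beta,1/2)}$, with an extra factor $\log n$ if $\beta=1/2$. Since $\rho<\beta$ and $\rho\le1/2$, we have $\tau\le Cn^{-\rho}$. The terms of $\tau$ decrease in $k$, so

$$n^{-1}\sqrt k\,\omega_k^{-2d}\le\tau,\qquad n^{-2}\sum_{1\le k\le n/2}\omega_k^{-4d}\le\tau^2.\tag{5.1}$$

**Lemma 1.** *Under Assumptions 1–3, for $0<|\omega|\le\pi$ and $K\ge1$,*

$$|\Psi(\omega)|+|\omega\Psi'(\omega)|\le C|\omega|^{-d},\qquad S_{(K,n/2]}\le CK^{-2\alpha},\qquad \|e_k\|_4\le C\omega_k^{-d}/k.\tag{5.2}$$

*Moreover $N_{[1,n/2]}=\sigma^2+O(\tau)$. For disjoint sets $I$ and bounded nonrandom weights $v_I$,*

$$\sum_Iv_I(P_I-N_I)=O_P\Big(\tau+\sum_IS_I\Big).\tag{5.3}$$

**Proof.** The function $\Phi(\omega)=(1-e^{-i\omega})^2\Psi(\omega)$ has coefficients $\nabla^2\psi_j$, and $\sum\nabla^2\psi_j=\sum j\nabla^2\psi_j=0$. Hence, for $\omega>0$,

$$|\Phi(\omega)|+\omega|\Phi'(\omega)|\le C\sum_{j\ge1}j^{d-3}\min(j^2\omega^2,j\omega)\le C\omega^{2-d}.$$

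This gives the first bound in (5.2). Comparing $N_{[1,n/2]}$ with $\sigma^2=\pi^{-1}\int_0^\pi|\Psi|^2$ then gives an error $O(n^{-\beta})$.

The product $hf$ extends to a periodic Hölder function. By Jackson's theorem, it is uniformly within $CK^{-\alpha}$ of a trigonometric polynomial of degree at most $K$. This gives the second bound.

For the third, $e_k$ is linear in the innovations, so $\|e_k\|_4\le C\|e_k\|_2$. Also,

$$E|e_k|^2=\int_{-\pi}^{\pi}|\Psi(\omega_k+x)-\Psi_k|^2\,\frac{|\sum_th_te^{itx}|^2}{2\pi n}\,dx,$$

and the kernel is at most $Cn(1+n|x|)^{-4}$. The range $|x|\le\omega_k/2$ contributes at most $C\omega_k^{-2d}k^{-2}$, by the bound on $\Psi'$. Where $\omega_k+x$ is within $\omega_k/2$ of a multiple of $2\pi$, the contribution is at most $Cnk^{-4}\omega_k^{1-2d}$. The remaining range contributes at most $C\omega_k^{-2d}k^{-3}$.

To prove (5.3), expand $|z_k|^2$ and note that $E|\zeta_k|^2=1+O(1/n)$. The variance of a quadratic form in the innovations is at most $C$ times the squared Frobenius norm of its matrix. By (5.1), the term in $|\Psi_k\zeta_k|^2$ thus has standard deviation $O(\tau)$. The cross term in $F_k$ and $\Psi_k\zeta_k$ is centered, with variance at most $C\tau\sum S_I$. By (5.2), all other terms have expected absolute value at most $C(\tau+\sum S_I)$. ∎

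Now fix a pair $(a,u)$. For $t>p+q$, write $D_t=U_t+\delta_t$, where

$$U_t=\sum_{j\ge0}\phi_j\xi_{t-j},\qquad \phi=a*\nabla^p\psi,$$

and $\delta_t$ is the contribution of $f$. Set $\delta_t=0$ for smaller $t$. Then

$$\sum_j\phi_j=0,\qquad \sum_j(1+j)^{p-1}|\phi_j|\le C,\qquad \delta:=\max_t|\delta_t|\le Cn^{-\min(\alpha,1)}.$$

Let $\chi_l=Ee^{i(u+l)U_0}$ and $\Lambda(x)=E(\xi_0e^{-ix\xi_0})/Ee^{-ix\xi_0}$. When no $\chi_l$ vanishes, define

$$c(\omega)=\Big(\int h\Big)\sum_{l=0}^m(-1)^l\binom ml\sum_{j\ge0}\Lambda\{(u+l)\phi_j\}e^{ij\omega}.\tag{5.4}$$

If $|\chi_l|\ge\lambda>0$, then each factor of $\chi_l=\prod_jEe^{i(u+l)\phi_j\xi_0}$ has modulus at least $\lambda$. Hence $|\Lambda\{(u+l)\phi_j\}|\le C|\phi_j|$. If this holds for all $l$, then $c$ has $p-1$ bounded derivatives.

**Lemma 2.** *Let Assumptions 1–3 hold, with $m\min(\alpha,1)\ge1/2$ and $\min_l|\chi_l|\ge\lambda$. Then $w_k=w_k^\circ+\Delta_k$, where $Ew_k^\circ=0$ and $|\Delta|=O_P(1)$. For every nonrandom vector $x$,*

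$$\Big\|\sum_kx_k\bar w_k^\circ\Big\|_4\le C|x|,\qquad \mathrm{var}\Big(\sum_kx_k\zeta_k\bar w_k^\circ\Big)\le C|x|^2,\qquad E(\zeta_k\bar w_k^\circ)=c(\omega_k)+O(1/n).$$

**Proof.** We first use the martingale decomposition of Wu (2005). Let $g_t$ be functions with Lipschitz constants at most $C$, and let $E_s$ denote expectation given the innovations up to time $s$. Replacing $\xi_{t-j}$ by an independent copy shows that

$$\|(E_{t-j}-E_{t-j-1})g_t(U_t)\|_4\le C|\phi_j|.$$

For fixed $j$, these variables are martingale differences in $t$. Burkholder's inequality, followed by summation over $j$, gives

$$\Big\|\sum_tx_t\{g_t(U_t)-Eg_t(U_t)\}\Big\|_4\le C|x|.\tag{5.5}$$

Let $\mu(y)=\sum_th_te^{iy\delta_t}/\sum_th_t$. By (5.5), $\hat\chi_l=\chi_l\mu(u+l)+O_P(n^{-1/2})$. Define

$$W_t^*=\sum_l(-1)^l\binom ml\frac{e^{i(u+l)(U_t+\delta_t)}}{\chi_l\mu(u+l)},\qquad W_t^\circ=W_t^*-EW_t^*.$$

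Since $|\mu|\ge1/2$ on $[u,u+m]$, we have $|W-W^*|=O_P(1)$.

Up to sign, $EW_t^*$ is the $m$th difference of the function $y\mapsto e^{iy\delta_t}/\mu(y)$. Since $|\mu^{(j)}|\le\delta^j$, the $m$th derivative of this function on $[u,u+m]$ is $O(\delta^m)=O(n^{-1/2})$. Thus $|W-W^\circ|=O_P(1)$. Let $w^\circ$ be the Fourier transform of $W^\circ$. Parseval's identity and (5.5) give the bound on $\Delta$ and the first inequality.

For the second inequality, consider $\sum_{s,t}B_{st}\xi_s\bar W_t^\circ$ for a matrix $B$. Replace $\xi_j$ by an independent copy, and mark the new variables with primes. The sum changes by

$$(\xi_j-\xi_j')\sum_tB_{jt}\bar W_t^\circ+\sum_t\Big(\sum_sB_{st}\xi_s'\Big)\big(\bar W_t^\circ-\bar W_t^{\circ\prime}\big),$$

where $B_{jt}=0$ for $j\le0$. By Hölder's inequality and (5.5), the $L^2$ norm of this change is at most

$$C|B_{j\cdot}|+C\sum_t|B_{\cdot t}|\,|\phi_{t-j}|.$$

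The Efron–Stein inequality and Young's convolution inequality now bound the variance by $C\sum_{s,t}|B_{st}|^2$. It remains to take $B_{st}=n^{-1}h_s\sum_kx_ke^{i(t-s)\omega_k}$.

Finally, independence of the innovations gives

$$E(\zeta_k\bar w_k^\circ)=\sum_l(-1)^l\binom ml\sum_{j\ge0}\Lambda\{(u+l)\phi_j\}e^{ij\omega_k}\,\frac{\sum_{t=1}^nh_{t-j}e^{-i(u+l)\delta_t}}{n\,\overline{\mu(u+l)}}.$$

Replacing $h_{t-j}$ by $h_t$ shows that the last fraction is $\int h+O\{(1+j)/n\}$. The result follows because $\sum(1+j)|\phi_j|\le C$. ∎

**Lemma 3.** *Under the conditions of Lemma 2, consider any collection of $b$-cells in $[1,n/2]$, with bounded nonrandom real weights $v_I$. Put*

$$c_I=c(\omega_{k_I}),\qquad T=\sum_I\frac{S_I}{|I|},\qquad V=\sum_I\frac{G_IS_I}{|I|}.$$

*There are nonrandom $H_I\ge0$ with $\sum_IH_I\le C\{(b/n)^\beta+\tau\}$, and a random variable $\mathcal Z\ge0$ with $E\mathcal Z\le C(\tau+T+\sqrt V)$, such that*

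$$\Big|\sum_Iv_I\big(Q_I-|c_I|^2N_I+H_I\big)\Big|\le(1+|\Delta|^2)\mathcal Z.$$

**Proof.** For $k\in I$ we have $b<k_I\le k\le4k_I$ and

$$\max(b,\sqrt k)\le|I|\le\min(2k,\ b+3\sqrt k).$$

Together with (5.1), this yields

$$\sum_I\frac{G_I}{|I|}\le\tau,\qquad \sum_I\frac{G_I^2}{|I|}\le\tau^2,\qquad \max_IG_I\le C\{(b/n)^\beta+\tau\}.\tag{5.6}$$

Write $Q_I=|A_I+X_I+R_I+R_I'|^2$. With $\ell_I=\{2/(n|I|)\}^{1/2}$ and sums over $k\in I$, the four terms are

$$\begin{aligned}
A_I&=\ell_I\sum\Psi_kc(\omega_k),\\
X_I&=\ell_I\sum\big[F_k\bar w_k^\circ+\Psi_k\{\zeta_k\bar w_k^\circ-E(\zeta_k\bar w_k^\circ)\}\big],\\
R_I&=\ell_I\sum\big[e_k\bar w_k^\circ+\Psi_k\{E(\zeta_k\bar w_k^\circ)-c(\omega_k)\}\big],\\
R_I'&=\ell_I\sum z_k\bar\Delta_k.
\end{aligned}$$

Lemmas 1 and 2 give $|A_I|^2\le CG_I$ and $EP_I\le C(S_I+G_I)$. They also give, for nonrandom $y_I$,

$$E\Big|\sum_Iy_IX_I\Big|^2\le C\sum_I|y_I|^2\frac{S_I+G_I}{|I|},\qquad E|R_I|^2\le\frac{CG_I}{|I|^2},\qquad |R_I'|^2\le\frac{P_I}{|I|}\sum_{k\in I}|\Delta_k|^2.$$

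By (5.6), the sums $\sum|X_I|^2$, $\sum|R_I|^2$ and $\sum P_I/|I|$ have expectations at most $C(\tau+T)$. In addition, $\sum|R_I'|^2\le|\Delta|^2\sum P_I/|I|$. For the terms linear in $A_I$,

$$\Big\|\sum_Iv_I\bar A_IX_I\Big\|_2\le C(\tau+\sqrt V),\qquad E\sum_I|A_IR_I|\le C\tau,$$

$$\sum_I|A_IR_I'|\le C|\Delta|\Big(\sum_I\frac{G_IP_I}{|I|}\Big)^{1/2}.$$

The last square root has expectation at most $C(\tau+\sqrt V)$. Thus $\sum v_I(Q_I-|A_I|^2)$ obeys the asserted bound.

Set $H_I=(2/n)\sum_{k\in I}|\Psi_kc(\omega_k)|^2-|A_I|^2$. This is $2/n$ times the sum of squared deviations of $\Psi_kc(\omega_k)$ from its average on $I$. So $H_I\ge0$ and, by (5.2),

$$\sum_IH_I\le\frac Cn\sum_{b<k\le n/2}\omega_k^{-2d}\frac{(b+\sqrt k)^2}{k^2}\le C\{(b/n)^\beta+\tau\}.$$

Finally, $|I|\le C\sqrt n$. Replacing $|c(\omega_k)|^2$ by $|c_I|^2$ therefore costs $O(n^{-1/2})=O(\tau)$ in total. ∎

For the $r$th pair, let $s_r=\min\{|\chi_0|,\ldots,|\chi_m|,|c(0)|^2\}$, with $s_r=0$ if some $\chi_l$ vanishes. Non-normality is used only in the next lemma.

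**Lemma 4.** *For each $m\ge1$, there are $r_0$ and $\lambda_0>0$ such that $\max_{r\le r_0}s_r\ge\lambda_0$ throughout $\mathcal P(\alpha,d,p,M)$.*

**Proof.** First fix the model. On $(-1,1)$ the characteristic function of $\xi_0$ has modulus at least $1/2$. There the function $\Lambda_0(x)=\Lambda(x)+ix$ is continuous and is $O(x^2)$.

Suppose that $\Lambda_0$ were a polynomial on $(-1,1)$. The characteristic function would then be the exponential of a polynomial near zero. A characteristic function that agrees near zero with an entire function agrees with it on the whole line. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is normal or degenerate. (See Lukacs (1970, Chapter 7) for both facts.) This contradicts our assumptions.

A continuous function on an interval whose $m$th differences all vanish is a polynomial. Hence there are a rational $u$ and a real $v>0$ such that $|(u+l)v|<1$ for $0\le l\le m$ and

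$$\sum_l(-1)^l\binom ml\Lambda_0\{(u+l)v\}\ne0.\tag{5.7}$$

The sequence $\nabla^p\psi$ is nonzero, one-sided and square summable, so its Fourier transform is nonzero almost everywhere. Its translates therefore span a dense subspace of $\ell^2(\mathbb Z)$. We can thus choose rational vectors $a$ for which a translate of $\phi$ tends in $\ell^2$ to $v$ times a unit coordinate vector.

Since $\sum\phi_j=0$, we may replace $\Lambda$ by $\Lambda_0$ in the formula for $c(0)$. Along the chosen vectors $a$, the bound $\Lambda_0(x)=O(x^2)$ shows that $c(0)/\int h$ tends to (5.7). Also, $\chi_l\to Ee^{i(u+l)v\xi_0}\ne0$. So $s_r>0$ for some $r$.

The admissible pairs of $\psi$ and innovation law form a compact set under coordinatewise and weak convergence. The fourth moment bound allows weakly convergent innovations to be coupled so that they converge in $L^2$. Assumption 2 and dominated convergence in (5.4) then show that each $s_r$ is continuous wherever it is positive. A finite subcover completes the proof. ∎

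From now on we choose

$$m\min(\alpha,1)\ge\frac12,\qquad 2\eta<\rho,\qquad p\ge1+\frac1{2\eta}.\tag{5.8}$$

**Lemma 5.** *Let Assumptions 1–4 and (5.8) hold. There are $r_1$ and $\lambda>0$ such that, with probability tending to one uniformly, the selected index satisfies $r\le r_1$ and $s_r\ge\lambda$. For each fixed $r$ with $s_r\ge\lambda$,*

$$\sup_{0\le x\le2}\big|\hat\pi(x)-|c(2\pi Lx/n)|^{-2}\big|=O_P(n^{-\rho+2\eta}).\tag{5.9}$$

**Proof.** Fix a pair for which $\min_l|\chi_l|$ is bounded below. On $\mathcal C$ we have $T\le\sum S_I\le CL^{-2\alpha}\le Cn^{-\rho+\eta}$ and $V\le\tau\sum S_I$. For bounded nonrandom weights, Lemmas 1 and 3 give

$$\sum_{\mathcal C}v_I(P_I-N_I)=O_P(n^{-\rho+\eta}),\qquad \sum_{\mathcal C}v_I(Q_I-|c_I|^2N_I)=O_P(n^{-\rho+\eta}).\tag{5.10}$$

By Assumption 2, $N_I\ge|I|/(Cn)$ on $\mathcal C$, so $\sum_{\mathcal C}N_I\ge n^{-\eta}/C$. Therefore $\sum_{\mathcal C}Q_I/\sum_{\mathcal C}P_I=|c(0)|^2+o_P(1)$.

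Without any lower bound on the $|\chi_l|$, (5.5) gives $\hat\chi_l=\chi_l+o_P(1)$. If $\min_l|\chi_l|$ is small, then both $\hat s_r$ and $s_r$ are small. It follows that $\hat s_r=s_r+o_P(1)$ for each fixed $r$.

Put $\lambda=\lambda_0/(4r_0)$. By Lemma 4, $\max_r\hat s_r/r\ge2\lambda$ with probability tending to one. Since $\hat s_r\le1$, the selected index then satisfies $r\le1/(2\lambda)$ and $\hat s_r\ge2\lambda$. This proves the first assertion.

Now let $s_r\ge\lambda$. Let $\pi^*$ be the Taylor polynomial of degree $p-2$ at zero of $x\mapsto|c(2\pi Lx/n)|^{-2}$. Its error on $[0,2]$ is $O(n^{-\eta(p-1)})=O(n^{-1/2})$. By (5.10), the left sides of (2.2), evaluated at $\pi^*$, are $O_P(n^{-\rho+\eta})$.

The matrix of that system has entries $\sum_{\mathcal C}x_I^{j+j'}Q_I$. Use (5.10) and the bound $|c_I|^2N_I\ge|I|/(Cn)$, and compare with the positive definite matrix $(\int_1^2x^{j+j'}dx)$. The least eigenvalue is then at least $n^{-\eta}/C-O_P(n^{-\rho+\eta})$. Solving the system gives (5.9). ∎

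**Proof of Theorem 1(i).** By Lemma 5 and a finite union bound, it suffices to treat a fixed pair with $s_r\ge\lambda$. Apply Lemma 3 to $\mathcal L_b$ with $v_I=|c_I|^{-2}$, and apply (5.3) to $B_b$, which lies above $n^\kappa/2$.

Since $Q_I\ge0$, replacing $v_I$ by $\hat\pi(x_I)$ multiplies $\sum v_IQ_I$ by $1+O_P(n^{-\rho+2\eta})$. Also, $\sum_{\mathcal L_b}N_I\le Cn^{-\beta(1-\kappa)}$, and the omitted frequencies satisfy $N_{[1,b+1]}\le C(b/n)^\beta$. Hence

$$\hat\sigma^2(b)-\sigma^2=-\mathcal D_b+\mathcal E_b,\qquad 0\le\mathcal D_b\le C\{(b/n)^\beta+\tau\},\tag{5.11}$$

where

$$|\mathcal E_b|\le O_P(1)\big\{\mathcal Z_b+\tau+n^{-2\alpha\kappa}+n^{-\rho+2\eta-\beta(1-\kappa)}\big\}.\tag{5.12}$$

Here $\mathcal Z_b$ is the variable of Lemma 3 plus $|P_{B_b}-N_{B_b}|$. The factor $O_P(1)$ does not depend on $b$. The proof of (5.3) bounds the first absolute moment, so

$$E\mathcal Z_b\le C(\tau+n^{-2\alpha\kappa}+T_b+\sqrt{V_b}),$$

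where $T_b$ and $V_b$ are the values of $T$ and $V$ for $\mathcal L_b$. By (5.2),

$$T_b\le Cb^{-2\alpha-1},\qquad V_b\le Cb^{-2\alpha-1}(b/n)^\beta.\tag{5.13}$$

At $b=b_*$, both $b^{-2\alpha-1}$ and $(b/n)^\beta$ are $O(n^{-\rho})$.

If $\rho<2\alpha$, take $\kappa=\max\{2/3,\rho/(2\alpha)\}<1$, and impose $2\eta\le\beta(1-\kappa)$ in addition to (5.8). Every term is then $O_P(n^{-\rho})$. If $\rho=2\alpha$, take $\kappa=1-\eta$ and impose $2\eta\le\epsilon$. The error is then $O_P(n^{-\rho+2\eta})$. ∎

**Proof of Theorem 2.** Choose constants satisfying (5.8) at $(\alpha_0,d_0)$, with $2\eta\le\epsilon$ and $\kappa=1-\eta$. Then (5.8) holds for all $\alpha\ge\alpha_0$ and $d\le d_0$, and $n^{-2\alpha\kappa}\le n^{-\rho+\eta}$.

Let $T_b'$ be $\hat T_b$ computed from the errors alone. Then

$$ET_b'\le C\tau,\qquad T_b\le2\hat T_b+2T_b',\qquad \hat T_b\le2T_b+2T_b'.$$

There are $O(\log n)$ values of $b$. By Markov's inequality and (5.12), with probability tending to one we have, for all of them,

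$$T_b'\le\tau\log^2n,\qquad |\mathcal E_b|\le(T_b+\sqrt{V_b})\log^2n+O_P(n^{-\rho+2\eta}).$$

For $b\ge b_*$, (5.13) gives $T_b+\sqrt{V_b}\le Cn^{-\rho}$, because $\beta<2\alpha+1$. For $b<b_*$, (5.6) gives $V_b\le Cn^{-\rho}T_b$, so $\sqrt{V_b}\le T_b+Cn^{-\rho}$. In both cases,

$$\mathcal E_b\le(\log n)^3\hat T_b+O_P(n^{-\rho+2\eta}),$$

uniformly in $b$. Since $\mathcal D_b\ge0$, this bounds $\hat\sigma^2_{\rm ad}-\sigma^2$ from above by $O_P(n^{-\rho+2\eta})$. For the bound from below, use (5.11) and (5.13) at a power of two in $[b_*/2,b_*]$. ∎

**Proof of Theorem 1(ii).** We treat the three terms of $\rho$ separately. In each case we give two mixtures of models at total variation distance at most $1/2$, each with a fixed value of $\sigma^2$. Any estimator then errs by at least half the gap between these values, with probability at least $1/4$, in some model.

The first two constructions are standard. For $n^{-1/2}$, take $f=0$ and independent standardized logistic errors, with scales $1$ and $1+c_1n^{-1/2}$ for a small $c_1$.

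For $n^{-2\alpha}$, take the same errors with scale $1$. Using disjoint smooth bumps, let the values $f(t/n)=\pm c_1n^{-\alpha}$ have independent uniform signs. The data have exactly the law of a model with $f=0$ and i.i.d. errors of variance $1+c_1^2n^{-2\alpha}$. Both models are admissible for large $M$ and $n$.

For the third term, we first construct a filter. Let $q$ be a multiple of $4$ that exceeds $p+2\lceil\alpha\rceil+8$, and let

$$\mathcal K(x)=\frac{x^{q-1}e^{-x}}{(q-1)!}\,1_{\{x>0\}}.$$

For $J\to\infty$ and $A\to\infty$ with $A\le J^d$, set

$$\theta_j=\frac AJ\,\mathcal K(j/J),\qquad \psi_j^{(0)}=1_{\{j=0\}},\qquad \psi^{(1)}=\psi^{(0)}+\theta.$$

The two variances differ by $\sum\theta_j^2$, which is of exact order $A^2/J$. For $l\le p$,

$$|\nabla^l\theta_j|\le CAJ^{-1-l}e^{-j/(2J)}\le C(1+j)^{d-1-l}.$$

By Poisson summation, the transform of $\theta$ is

$$\Theta(\omega)=A\sum_{k\in\mathbb Z}\{1+iJ(\omega+2\pi k)\}^{-q}.$$

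Since $4$ divides $q$, there is $x_0$ such that $\mathrm{Re}(1+ix)^{-q}\ge0$ for $|x|\ge x_0$. Thus $\mathrm{Re}\,\Theta\ge0$ when $x_0/J\le|\omega|\le\pi$. When $|\omega|<x_0/J$, the term $k=0$ dominates and $|\Theta|\ge2$. Therefore

$$|1+\Theta(\omega)|\ge1,\qquad |\Theta(\omega)|\le CA(1+J|\omega|)^{-q},\qquad |\omega|\le\pi.\tag{5.14}$$

Both filters satisfy Assumption 2 for large $M$.

Take $b=n^{\beta/(2\alpha+1+\beta)}$, $J=n/b$ and $A=c_1J^d$ with $c_1$ small. Use any one admissible innovation law. Under $\psi^{(1)}$ we have $\varepsilon_t=\xi_t+g(t/n)$, where

$$g(x)=\frac AJ\sum_{s\in\mathbb Z}\mathcal K\Big(\frac{nx-s}J\Big)\xi_s,\qquad E\{g^{(l)}(x)\}^2\le Cb^{2l}\frac{A^2}J$$

for $l\le l_0:=\lceil\alpha\rceil+2$. Multiply $g$ by a smooth cutoff that equals one on $[0,1]$ and vanishes outside $[-1,2]$, and keep the name $g$.

Let $\{\varphi_{jk}\}$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ with $l_0$ continuous derivatives and $l_0$ vanishing moments. Include the scaling functions in level $j=0$, and retain only the functions whose supports meet $[-1,2]$. The derivative bounds imply that the coefficients of $g$ satisfy

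$$E\sum_kg_{jk}^2\le C\frac{A^2}J\min\{1,(b/2^j)^{2l_0}\}.$$

Under both hypotheses, draw the mean independently of the innovations as

$$f=\sum_{j,k}t_j\,\Xi_{jk}\,\varphi_{jk},\qquad t_j=c_2\,2^{-j(\alpha+1/2)}\,2^{-|j-\log_2b|/4},$$

where the $\Xi_{jk}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The Hölder norms of the levels sum to at most $Cc_2$, so Assumption 1 holds for small $c_2$.

The squared Hellinger distance between this density and its shift by $y$ is at most $Cy^2$. Given the innovations, the squared Hellinger distance between the laws of $f$ and $f+g$ is therefore at most $C\sum_{j,k}g_{jk}^2/t_j^2$. Summing the geometric series on each side of $j=\log_2b$ gives

$$E\sum_{j,k}\frac{g_{jk}^2}{t_j^2}\le Cb^{2\alpha+1}\frac{A^2}J=Cc_1^2.$$

For small $c_1$, the two joint laws of the data and the innovations are thus at total variation distance at most $1/2$. The gap between the variances is of order

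$$J^{-\beta}=n^{-(2\alpha+1)\beta/(2\alpha+1+\beta)}.\qquad∎$$

**Proof of Theorem 3.** Let $b=n^{\beta/(2\alpha+\beta)}$. By Lemma 1, the estimator $P_{(b,n/2]}$ has error

$$O_P\{\tau+b^{-2\alpha}+(b/n)^\beta\}=O_P(n^{-\rho_{\rm N}}).$$

The normal scale family gives the lower bound $n^{-1/2}$.

For the other lower bound, use the preceding filters with $J=n/b$ and $A=J^d/\log n$. By (5.14), there is a stationary centered normal process $f$ with covariance

$$Ef(x)f(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{in(x-y)\omega}\{|1+\Theta(\omega)|^2-1\}\,d\omega,$$

and $\mathrm{var}\{f^{(l)}(x)\}\le Cb^{2l}A^2/J$ for $l\le\lceil\alpha\rceil+1$. Dudley's entropy bound gives

$$\sup_{[0,1]}|f^{(l)}|=O_P\big(b^lAJ^{-1/2}\sqrt{\log n}\big),\qquad l\le\lceil\alpha\rceil.$$

By interpolation, the Hölder norm of $f$ is $O_P(b^\alpha AJ^{-1/2}\sqrt{\log n})=o_P(1)$.

This random mean with the filter $\psi^{(0)}$ gives the data exactly the same law as the mean zero with the filter $\psi^{(1)}$. Conditioning $f$ on Assumption 1 changes that law by $o(1)$ in total variation. The variances differ by an amount of order $n^{-2\alpha\beta/(2\alpha+\beta)}(\log n)^{-2}$, which proves (i).

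The first hypothesis lies in $\mathcal N(\alpha,d',p,M)$ and the second lies in $\mathcal N(\alpha',d,p,M)$. If $\rho_{\rm N}(\alpha,d)<1/2$, both classes have exponents strictly larger than $\rho_{\rm N}(\alpha,d)$. This proves (ii). ∎

**Proof of Proposition 1.** For $t\in B$, the residual is $\varepsilon_t+y_t-v_tX_B$, where

$$y_t=v_t\{f(t/n)-E\hat f_B\}=O(n^{-1/3}),\qquad X_B=\hat f_B-E\hat f_B.$$

The process $\nabla\varepsilon_t$ has a bounded spectral density, so $EX_B^2\le C/|B|$. The average of $(y_t-v_tX_B)^2$ is therefore $O_P(n^{-2/3})$.

Assumption 2 gives $|\gamma_j|\le C(1+j)^{-\beta}$. Hence

$$\Big\|\frac1n\sum_ty_t\varepsilon_t\Big\|_2\le Cn^{-1/3-\beta/2},$$

$$\frac1n\sum_BE\Big|X_B\sum_{t\in B}v_t\varepsilon_t\Big|\le\frac Cn\sum_B|B|^{(1-\beta)/2}\le Cn^{-(1+\beta)/3}.$$

Expanding the squared residuals completes the proof. ∎
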